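\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Sparse Approximation with a Fixed Gaussian Matrix:\\ Non-uniform NP-Hardness at Every Fixed\\ Oversampling Ratio Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\|Az-b\|_2$ over $s$-sparse $z$ when $A$ is an $m\times N$ i.i.d.\ Gaussian matrix and only $b$ is chosen adversarially. The matrix is drawn once, rounded to $m^2$ bits, and may be preprocessed without limit. We assume that the oversampling ratio $\rho=s/m<1$ is bounded away from zero and that $(1+c)m\le N\le m^C$ for constants $c>0$ and $C>1$. For all but a vanishing fraction of such matrices, we prove that the problem is NP-hard under non-uniform reductions, even to approximate within the factor $\exp(m^{-\varepsilon}/(1-\rho))$, for any fixed $0<\varepsilon\le1$. For $m=s+1$, it is hard to find a support whose residual is $\exp(m^{1-\varepsilon})$ times smaller than that of every other support. The proof shows that the problems obtained from a Gaussian matrix by deflation and projection encode every graph on a small power of $m$ vertices. The hard data are noisy and depend on $A$; we make no claim for noiseless or random data.
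\end{abstract}

\section{Introduction}
Compressive sensing \cite{crt,donoho} seeks a sparse signal $x\in\R^N$ given $m<N$ measurements $b=Ax+e$. The basic estimator, also known as best subset selection, solves
\[
(P_b)\quad
\begin{cases}
\quad \min_{z\in\R^N} & \|Az-b\|_2\\
\quad \mbox{s.t.} & \|z\|_0\le s.
\end{cases}
\]
For $S\subseteq\{1,\dots,N\}$, let $P_S$ be the orthogonal projection onto $\spn(A_S)^\perp$, and let $\res(b,S)=\|P_Sb\|_2$. The optimal value of $(P_b)$ is $\opt(b)=\min_{|S|=s}\res(b,S)$. We write $\rho=s/m$ for the oversampling ratio and $r=m-s$ for the number of spare measurements.

Uniqueness for all signals requires $\rho\le1/2$. For almost all signals, one spare measurement is enough:

\begin{theorem}\label{thm:known}
Suppose that every $m$ columns of $A$ are linearly independent and $1/2<\rho<1$. Then almost every $x$ on a given support of size $s$ is the only $s$-sparse solution of $Az=Ax$.
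\end{theorem}
\begin{proof}
See \cite{zhang}, Theorem 2.2, or \cite{llm}, Theorem 2.1.
\end{proof}

Uniqueness does not tell us how to find the solution. Problem $(P_b)$ is NP-hard \cite{natarajan}, but the matrices in the proof are built to be hard, and one would not choose them for sensing. Gaussian matrices behave much better. For small $\rho$, hard thresholding pursuit (HTP) recovers every sparse signal stably \cite{foucart}. In the experiments of Zhang \cite{zhang}, the deflation-and-projection variant DP-HTP recovers Gaussian signals well beyond $\rho=1/2$. This suggests two questions:
\begin{enumerate}
\item[1] Is $(P_b)$ still hard when $A$ is a typical Gaussian matrix, fixed in advance?
\item[2] When $\rho$ is close to one, can we at least find a support that fits the data far better than all the others?
\end{enumerate}

Throughout the paper $c>0$, $C>1$ and $0<\varepsilon\le1$ are constants, $m\to\infty$, and $s=s(m)$, $N=N(m)$ satisfy
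\begin{equation}\label{eq:regime}
cm\le s\le m-1,\qquad (1+c)m\le N\le m^C .
\end{equation}
A \emph{Gaussian matrix} has i.i.d.\ $\mathcal N(0,1)$ entries. We write $\bar A$ for $A$ with each entry rounded to the nearest multiple of $2^{-m^2}$. A \emph{data vector} has entries that are multiples of $2^{-m^2}$ of absolute value at most $2^{m^3}$.

\begin{definition}
A vector $b$ is \emph{$K$-separated} if some set $S^\ast$ of size $s$ satisfies $\res(b,S)>K\,\res(b,S^\ast)$ for every other set $S$ of size $s$. A \emph{$(K,\bar s)$-solver} for a matrix is a Boolean circuit that, given any $K$-separated data vector $b$, returns a set $S$ with $|S|\le\bar s$ and $\res(b,S)\le K\,\opt(b)$.
\end{definition}

The circuit may depend on the matrix in any way. A $(K,s)$-solver only has to return $S^\ast$ on separated data, and every algorithm that approximates $(P_b)$ within the factor $K$ does so. Our main result is the following.

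\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, and let
\begin{equation}\label{eq:K}
K=\exp\Big(\frac{m^{-\varepsilon}}{1-\rho}\Big),\qquad
\bar s=\begin{cases}\lfloor (s+m)/2\rfloor&\mbox{if }1-\rho\le m^{-\varepsilon},\\ s&\mbox{otherwise.}\end{cases}
\end{equation}
There are sets $\mathcal G_m$ of $m\times N$ matrices such that:
\begin{itemize}
\item for Gaussian $A$, we have $\PP(\bar A\in\mathcal G_m)\to1$;
\item if for every large $m$ some matrix in $\mathcal G_m$ has a $(K,\bar s)$-solver of size $m^{O(1)}$, then $\NP\subseteq\Ppoly$.
\end{itemize}
\end{theorem}

Suppose $\NP\not\subseteq\Ppoly$. Then at every fixed point $(m/N,\rho)\in(0,1)^2$ of the phase transition map, no polynomial-time algorithm solves $(P_b)$ for all $b$ on even one percent of Gaussian matrices. For $m=s+1$, no such algorithm finds a support that beats all others by the factor $\exp(m^{1-\varepsilon})$. The quantifiers are those of a uniform recovery guarantee: most matrices, all data.

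Earlier results under worst-case assumptions construct the matrix. This applies to NP-hardness \cite{natarajan}, to inapproximability \cite{fkt}, and to the statistical lower bound of \cite{zwj}, which also assumes $\NP\not\subseteq\Ppoly$. Hardness with a fixed, specially built matrix goes back to Bruck and Naor \cite{bn}. For Gaussian designs with correlated columns, hardness follows from lattice assumptions \cite{gvv} or from conjectures on negatively spiked sparse PCA \cite{bdt,kkmr}. For isotropic designs there is lattice-based hardness in a regime where the solution is not identifiable \cite{gvv}, and there are overlap-gap obstructions \cite{gz}. To our knowledge, no NP-hardness result was known for i.i.d.\ Gaussian matrices.

Our proof uses the deflation step and the dominance condition of \cite{zhang} as a reduction. A Gaussian matrix has exponentially many deflated problems, and we show that some of them have a prescribed structure. A finite-field analogue is that random matrices contain prescribed minors \cite{ay}. For $\rho$ near one we hide the structure by statistically undetectable planting, in the spirit of Ajtai \cite{ajtai}, and we prove undetectability by the second moment method for spiked models \cite{bmvvx,pwbm}.

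Section 2 shows that every deflated problem is an instance of $(P_b)$. Section 3 shows that the deflated problems of a Gaussian matrix encode all small graphs. Section 4 states the reduction and proves Theorem \ref{thm:main}.

\section{Deflated problems as instances of $(P_b)$}
Inequalities below are asserted for large $m$, and ``with high probability'' means with probability tending to one. We often use the following fact \cite{ds}: the singular values of a $p\times q$ Gaussian matrix $Y$, $p\ge q$, satisfy
\begin{equation}\label{eq:sv}
\PP\big(\max\nolimits_i|\sigma_i(Y)-\sqrt p\,|>\sqrt q+y\big)\le2e^{-y^2/2}.
\end{equation}

We need a quantitative form of the independence condition in Theorem \ref{thm:known}.

\begin{assumption}\label{as:basic}
$\|A\|_2\le N$, and every $m\times m$ sub-matrix of $A$ has smallest singular value at least $\sigma=N^{-2m}$.
\end{assumption}

\begin{proposition}\label{prop:round}
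For Gaussian $A$, with high probability both $A$ and $\bar A$ satisfy Assumption \ref{as:basic}. In that case, for all $\|\xi\|_2\le N$ and $|S|\le m$,
\[
\big|\res_A(A\xi,S)-\res_{\bar A}(\bar A\xi,S)\big|\le2^{-m^2/2}.
\]
\end{proposition}
\begin{proof}
The smallest singular value of an $m\times m$ matrix is at least $m^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix each distance is distributed as $|\mathcal N(0,1)|$. Hence the singular value is below $2\sigma$ with probability at most $2m^{3/2}\sigma$. Take a union bound over at most $N^m$ sub-matrices. The first claim now follows from \eqref{eq:sv} and $\|A-\bar A\|_2\le N2^{-m^2}$.

Let $z$, supported on $S$, minimize $\|A(\xi-z)\|_2$. Then $\|z\|_2\le\|A\xi\|_2/\sigma\le N^2/\sigma$, so
\[
\res_{\bar A}(\bar A\xi,S)\le\|\bar A(\xi-z)\|_2\le\res_A(A\xi,S)+N2^{-m^2}(N+N^2/\sigma).
\]
The same holds with $A$ and $\bar A$ exchanged.
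\end{proof}

Deflation by a set $T$ replaces $(A,b,s)$ with $(P_TA,P_Tb,s-|T|)$. It amounts to restricting $(P_b)$ to supports that contain $T$. This restriction can be imposed through the data alone.

\begin{theorem}\label{thm:force}
Let $A$ satisfy Assumption \ref{as:basic}, let $T=\{j_1,\dots,j_t\}$ with $t\le s$, and let $\|\xi\|_2\le N$. Put $\Gamma=2^{m^2}$ and
\begin{equation}\label{eq:b}
b=A\xi+\sum_{i=1}^t\Gamma^iA_{j_i}.
\end{equation}
Let $|S|\le m-1$. If $T\subseteq S$, then $\res(b,S)=\res(A\xi,S)$. Otherwise $\res(b,S)\ge2^{m^2/2}$.
\end{theorem}
\begin{proof}
The first case is immediate. In the second, let $i$ be the largest index with $j_i\notin S$. The projection $P_S$ removes all later terms of the sum. Since $|S\cup\{j_i\}|\le m$, we have $\|P_SA_{j_i}\|_2\ge\sigma$. Therefore
\[
\res(b,S)\ge\Gamma^i\sigma-2N\Gamma^{i-1}-N^2\ge\Gamma\sigma-2N-N^2\ge2^{m^2/2}.\qedhere
\]
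\end{proof}

\begin{remark}
The coefficients $\Gamma^i$ are an extreme case of the dominance condition in \cite{zhang}. There, dominant entries help an algorithm select correct indices. Here they oblige every good solution to contain $T$.
\end{remark}

\section{Deflated problems of a Gaussian matrix}
If $T$ is chosen independently of $A$, the deflated matrix is again Gaussian. We will choose $T$ after seeing $A$. Let
\[
v=2\lfloor m^{\varepsilon/300}/2\rfloor .
\]
Thus $v\le m^{1/300}$ and $\log N=o(v)$. For a graph $H$ on $\{1,\dots,v\}$, let $M$ be its adjacency matrix and $\cl(H)$ its number of cliques of size $v/2$.

\begin{definition}
Let $s\le s'\le m-1$. A matrix $A$ \emph{encodes graphs with gap $\gamma$, up to size $s'$, at level $\tau$} if a circuit of size $m^{O(1)}$ assigns to each $H$ a set $T_H$ with $|T_H|\le s$ and an integer vector $\xi_H$ with $\|\xi_H\|_2\le N$, such that:
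\begin{itemize}
\item[(E1)] Exactly $\cl(H)$ sets $S\supseteq T_H$ of size $s$ have $\res(A\xi_H,S)\le\tau$. All other sets $S\supseteq T_H$ of size $s$ have $\res(A\xi_H,S)>\gamma\tau$.
\item[(E2)] If $\cl(H)=0$, every $S\supseteq T_H$ with $|S|\le s'$ has $\res(A\xi_H,S)>\gamma\tau$.
\end{itemize}
\end{definition}

For $s'=s$, (E2) follows from (E1), because enlarging $S$ cannot increase the residual. We treat two situations, according to the size of $1-\rho=r/m$.

\subsection{Situation $1-\rho>v^{-30}$}
Here we select the deflated columns so that their correlations write $H$ into the Gram matrix of $v$ other columns.

\begin{theorem}\label{thm:far}
If $1-\rho>v^{-30}$, then with high probability a Gaussian matrix encodes graphs with gap $\exp(v^{-6})$, up to size $s$, at a level $\tau\in[1,m]$.
\end{theorem}
\begin{proof}
Put $J=\{1,\dots,v\}$, $k=v/2$, $\ell=\lfloor m/v^4\rfloor$ and $\kappa=\ell/(2m)$. Note that $r\ge m^{0.9}$. Let $Q=A_J(A_J^TA_J)^{-1/2}$, and complete it to an orthogonal matrix $[Q,Q']$ that depends only on $A_J$. For $j\notin J$, the vectors
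\[
h_j=Q^TA_j\in\R^v,\qquad g_j=Q'^TA_j\in\R^{m-v}
\]
are independent standard Gaussian vectors, independent of $A_J$.

\emph{Choice of $T_H$.} For each pair $\{u,w\}$ of vertices, reserve $\ell$ pairs of column indices. Reserve also a set $T_0$ of $s-k-\ell\binom v2$ indices. By \eqref{eq:regime}, all these indices can be taken distinct and outside $J$. The set $T_H$ consists of $T_0$ and one index from each reserved pair. If $\{u,w\}$ is an edge, we take the index $j$ with the larger product $(h_j)_u(h_j)_w$. Otherwise we take the first index.

Then $|T_H|=s-k$, and $T_H$ is computed from $H$ by a circuit of polynomial size in which the outcomes of the comparisons are stored. Let $\xi_H$ be the indicator vector of $J$.

\emph{The selected correlations.} Let $h$ be a vector selected for an edge $\{u,w\}$. The difference of the two competing products has characteristic function $y\mapsto1/(1+y^2)$, so its mean absolute value is $1$. Hence $\E h_uh_w=1/2$. Changing the sign of coordinate $u$ in both candidates exchanges the selected one with the rejected one, so $\E h_u^2=\E h_w^2=1$. The other coordinates are independent of the selection. Thus
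\[
\E\sum_{j\in T_H}h_jh_j^T=(s-k)I+\tfrac\ell2M .
\]

Every $T_H$ is a disjoint union of blocks from one list of at most $v^2$ blocks: the set $T_0$, and the two possible selections for each pair of vertices. Within a block, each entry of $\sum h_jh_j^T$ is a sum of at most $m$ independent terms with second moment at most $6$. By Chebyshev's inequality, all these entries are within $m^{0.6}$ of their means, except with probability $6v^4m^{-0.2}=o(1)$. The total error in operator norm is then at most $v^3m^{0.6}$. Also $\max_j\|h_j\|_2^2=O(v\log N)$ with high probability.

Call $(H,U)$ \emph{admissible} if $U\supseteq T_H$, $U\cap J=\emptyset$ and $|U|\le s$. Let $F$ and $G$ have columns $h_j$ and $g_j$, $j\in U$. We have shown that with high probability, for all admissible pairs,
\begin{equation}\label{eq:FF}
\big\|FF^T-sI-\tfrac\ell2M\big\|_2\le m^{2/3}.
\end{equation}

\emph{The deflated Gram matrix.} For $y\in\R^v$ we have $\|P_UQy\|_2^2=\min_x(\|y-Fx\|_2^2+\|Gx\|_2^2)$. Solving this least squares problem gives
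\begin{equation}\label{eq:QPQ}
Q^TP_UQ=\big(I+F(G^TG)^{-1}F^T\big)^{-1}.
\end{equation}
Condition on $A_J$ and all $h_j$. This fixes the admissible pairs, and each $G$ remains Gaussian. By \cite[Theorem 3.2.11]{muirhead}, the matrix $(F(G^TG)^{-1}F^T)^{-1}$ is Wishart with covariance $(FF^T)^{-1}$ and $\nu=m-|U|\in[r,r+v]$ degrees of freedom. That is, it is distributed as $(FF^T)^{-1/2}Y^TY(FF^T)^{-1/2}$ for a $\nu\times v$ Gaussian matrix $Y$.

For positive definite matrices, write $X\approx X'$ if $(1-\zeta)X'\preceq X\preceq(1+\zeta)X'$ with $\zeta=O(m^{-1/3})$. There are at most $2^{v^2}N^v$ admissible pairs. By \eqref{eq:sv} with $y=v\log N$, with high probability $F(G^TG)^{-1}F^T\approx FF^T/r$ for all of them. Since $r+s=m$, equations \eqref{eq:FF} and \eqref{eq:QPQ} give $Q^TP_UQ\approx\frac rm(I+\kappa M)^{-1}$. Moreover $\|\kappa M\|_2=o(1)$, and $\|(A_J^TA_J/m)^{1/2}-I\|_2\le m^{-1/3}$ with high probability. Hence
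\begin{equation}\label{eq:gram}
A_J^TP_UA_J\approx r\,(I+\kappa M)^{-1}.
\end{equation}

\emph{The residuals.} Let $S\supseteq T_H$ have size $s$, and put $U=S\setminus J$ and $R=J\setminus S$. Then $|R|\ge k$, and equality means that $S=T_H\cup(J\setminus R)$. The squared residual is the minimum of $y^TA_J^TP_UA_Jy$ over all $y$ that equal one on $R$. By \eqref{eq:gram} and the Schur complement formula,
\[
\res(A\xi_H,S)^2=\big(1+O(m^{-1/3})\big)\,r f(R),\qquad f(R)=\mathbf 1^T(I+\kappa M_{RR})^{-1}\mathbf 1 .
\]
Let $e(R)$ be the number of edges inside $R$. From $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ we get
\[
0\le f(R)-\big(|R|-2\kappa e(R)\big)\le2\kappa^2v^3\le\kappa/v .
\]
Put $f_0=k-\kappa k(k-1)$. If $R$ is a clique of size $k$, then $f(R)\le f_0+\kappa/v$. If $|R|=k$ and $R$ is not a clique, then $f(R)\ge f_0+2\kappa$. If $|R|>k$, then $f(R)\ge k+1-\kappa v^2\ge f_0+2\kappa$.

Since $vm^{-1/3}=o(\kappa)$, the squared residual is at most $\tau^2:=r(f_0+\kappa/2)$ in the first case, and at least $r(f_0+3\kappa/2)$ in the other two. The ratio of these bounds is at least $1+\kappa/k>\exp(2v^{-6})$. This proves (E1).
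\end{proof}

\subsection{Situation $1-\rho\le v^{-30}$}
Selection only perturbs the Gram matrix slightly. To obtain a large gap, we need a deflated matrix that almost annihilates a prescribed subspace. We first describe the subspace.

Put $k=v^2$. Take a variable $\lambda_u$ for each vertex and two variables $\lambda_{uw},\lambda'_{uw}$ for each pair of vertices, $k$ variables in all. Consider the equations
\[
\sum_u\lambda_u=\frac v2,\qquad \lambda_u+\lambda_w+\lambda_{uw}+2\lambda'_{uw}=1+M_{uw}\quad(u<w),
\]
and write them as $\Lambda\lambda=y_H$. The matrix $\Lambda$ does not depend on $H$. Solutions in $\{0,1\}^k$ correspond bijectively to cliques of size $v/2$. Let $n=2k+\binom v2+1\le3v^2$, and define
\[
\xi^0_H=(0,\mathbf 1,y_H)\in\R^n,\qquad \mathcal W^0=\{(\lambda,-\lambda,-\Lambda\lambda):\lambda\in\R^k\}\subseteq\R^n .
\]
A vector $(\lambda,\mathbf 1-\lambda,y_H-\Lambda\lambda)$ of $\xi^0_H+\mathcal W^0$ has at least $k$ nonzero entries. It has exactly $k$ if and only if $\lambda$ is a Boolean solution. We call the resulting $\cl(H)$ distinct supports the \emph{clique supports}.

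\begin{proposition}\label{prop:gadget}
If $Z\subseteq\{1,\dots,n\}$ has $|Z|\le k$ and is not a clique support, then $\dist(\xi^0_H,\R^Z+\mathcal W^0)\ge n^{-n/2}$.
\end{proposition}
\begin{proof}
The distance is nonzero by the preceding paragraph. The subspace has a basis of at most $n$ integer vectors of length at most $\sqrt n$. The squared distance is a quotient of Gram determinants. Its numerator is a positive integer, and its denominator is at most $n^n$ by Hadamard's inequality.
\end{proof}

Now repeat each of the $n$ coordinates $r$ times. This gives a vector $\xi_H$ and a $k$-dimensional subspace $\mathcal W$, both supported on a set $J$ of $nr$ column indices. Let the columns of $W$ be an orthonormal basis of $\mathcal W$. Set
\begin{gather*}
t=\lfloor m/n^5\rfloor,\qquad r'=(k+1)r,\qquad m_1=t+r',\\
p=\frac{m}{rn^{12}},\qquad\alpha=m^{-2},\qquad\beta=1-e^{-2p}.
\end{gather*}
In the present situation $r'=o(t)$ and $n^2\le p\le m$.

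Fix a set $T_0$ of $s-kr-t$ indices outside $J$, and let $\Omega$ be the complement of $J\cup T_0$. By \eqref{eq:regime}, $|\Omega|\ge cm/2$. Deflation by $T_0$ leaves, in an orthonormal basis of $\spn(A_{T_0})^\perp$, a Gaussian matrix with $m_1$ rows and columns indexed by $J\cup\Omega$. Call its law $\PP_0$.

We compare $\PP_0$ with a planted law $\PP_1$. Choose a uniformly random $T_1\subseteq\Omega$ of size $t$. Choose a uniformly random matrix $U$ with $k$ orthonormal columns supported on $T_1$, and let
\[
X=\alpha W+\sqrt{1-\alpha^2}\,U,\qquad\mbox{so that }X^TX=I .
\]
Given $X$, draw $m_1$ independent rows from $\mathcal N(0,I-\beta XX^T)$. Let $\PP_1$ be the law of the resulting matrix.

\begin{proposition}\label{prop:plant}
The total variation distance between $\PP_0$ and $\PP_1$ tends to zero.
\end{proposition}
\begin{proof}
By the Cauchy--Schwarz inequality, it suffices to show that $\E_0(d\PP_1/d\PP_0)^2\le1+o(1)$. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For $0\prec\Sigma,\Sigma'\preceq I$, Gaussian integration gives
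\[
\int\varphi_\Sigma\,\varphi_{\Sigma'}/\varphi_I=\det\big(I-(I-\Sigma)(I-\Sigma')\big)^{-1/2}.
\]
Let $(T_1',U',X')$ be an independent copy of $(T_1,U,X)$, and put $D(Q)=\det(I-\beta^2QQ^T)$. Then
\[
\E_0\Big(\frac{d\PP_1}{d\PP_0}\Big)^2=\E\,D(X^TX')^{-m_1/2},\qquad X^TX'=\alpha^2I+(1-\alpha^2)U^TU'.
\]
On $\|Q\|_2\le1$ the function $\log D$ is nonpositive. It is also concave, being the log-determinant of $\left[\begin{smallmatrix}I&\beta Q\\ \beta Q^T&I\end{smallmatrix}\right]$. Since $1-\beta^2\ge e^{-2p}$, we get
\[
D(X^TX')\ge e^{-2pk\alpha^2}D(U^TU').
\]
As $pk\alpha^2m_1=o(1)$, it remains to prove that $\E\,D(U^TU')^{-m_1/2}\le1+o(1)$.

Condition on $T_1$, $T_1'$ and $U'$. Let $U'_{T_1}$ consist of the rows of $U'$ indexed by $T_1$, and put $\theta=\|U'_{T_1}\|_2^2\le1$. By the polar decomposition of $U'_{T_1}$, we have $U^TU'=B\Delta$, where $\Delta$ is fixed, $\|\Delta\|_2^2=\theta$, and $B$ is distributed as a $k\times k$ corner of a Haar orthogonal $t\times t$ matrix. Hence
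\[
D(U^TU')\ge\det(I-\beta^2\theta BB^T).
\]
The matrix $B$ has density $\det(I-BB^T)^a/\Psi(a)$ on $\|B\|_2<1$, where $a=(t-2k-1)/2$ and
\[
\Psi(a)=\int_{\|B\|_2<1}\det(I-BB^T)^a\,dB;
\]
see \cite[Chapter 7]{eaton}. Note that $a\ge m_1/4$.

We use the inequality
\begin{equation}\label{eq:bern}
\det(I-yBB^T)\ge\det(I-BB^T)^y\qquad(0\le y\le1),
\end{equation}
which holds eigenvalue by eigenvalue. For $0<a'\le a$, restrict the integral $\Psi(a)$ to $\|B\|_2<\sqrt{a'/a}$, rescale, and apply \eqref{eq:bern} with $y=a'/a$. This gives
\begin{equation}\label{eq:psi}
\Psi(a')/\Psi(a)\le(a/a')^{k^2/2}.
\end{equation}

Suppose first that $\theta\le4/n^3$. By \eqref{eq:bern} and \eqref{eq:psi}, the conditional expectation of $D(U^TU')^{-m_1/2}$ is at most
\begin{equation}\label{eq:good}
\frac{\Psi(a-\theta m_1/2)}{\Psi(a)}\le(1-8/n^3)^{-k^2/2}=1+o(1).
\end{equation}

For arbitrary $\theta$, we have both $D(U^TU')\ge\det(I-BB^T)$ and $D(U^TU')\ge e^{-2pk}$. Split the exponent as $m_1/2=(a-1)+(r'+2k+3)/2$, and apply the two bounds to the two parts. The conditional expectation is at most
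\begin{equation}\label{eq:bad}
e^{pk(r'+2k+3)}\,\frac{\Psi(1)}{\Psi(a)}\le e^{3pn^2r}a^{k^2/2}=\exp\big(O(m/n^{10})\big).
\end{equation}

Finally we bound $\PP(\theta>4/n^3)$. Let $q=\lfloor t/n^4\rfloor\ge m/(2n^9)$. Then
\[
\PP(|T_1\cap T_1'|\ge q)\le\binom tq\Big(\frac t{|\Omega|}\Big)^q\le\Big(\frac{et^2}{q|\Omega|}\Big)^q\le e^{-q}.
\]
Each column of $U'$ is a uniform unit vector in $\R^{T_1'}$. Its squared norm on $q$ given coordinates exceeds $4q/t$ with probability at most $e^{-q/2}$ \cite[Lemma 2.2]{dg}. Therefore
\[
\theta\le\|U'_{T_1}\|_F^2\le4kq/t\le4/n^3,
\]
except with probability $(k+1)e^{-q/2}$. The product of this probability with \eqref{eq:bad} tends to zero. Together with \eqref{eq:good}, this proves the claim.
\end{proof}

\begin{remark}
In \eqref{eq:bad}, the density of $B$ cancels all but about $r'/2$ of the exponent $m_1/2$. The cost of the precision $p$ is therefore proportional to $r$, not to $m$. This is the source of the factor $1/(1-\rho)$ in \eqref{eq:K}.
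\end{remark}

\begin{theorem}\label{thm:near}
If $1-\rho\le v^{-30}$, then with high probability a Gaussian matrix encodes graphs with gap $\exp(v^{-25}m/r)$, up to size $\lfloor(s+m)/2\rfloor$, at a level $\tau\in[e^{-m},1]$.
\end{theorem}
\begin{proof}
We use $T_H=T=T_0\cup T_1$ for every $H$, so $|T|=s-kr$. The existence of a set $T_1\subseteq\Omega$ of size $t$ for which (E1) and (E2) hold is a property of the matrix deflated by $T_0$. By Proposition \ref{prop:plant}, it suffices to show that the planted set $T_1$ works with high probability under $\PP_1$.

Condition on $(T_1,U)$. The rows have inverse covariance $I+(e^{2p}-1)XX^T$. Given their coordinates in $T_1$, the other coordinates have a mean that is linear in those coordinates, and inverse covariance $I+(e^{2p}-1)\alpha^2WW^T$. Deflation by $T_1$ removes the mean and leaves $m_1-t=r'$ rows. The deflated matrix is therefore $GL$, where $G$ is Gaussian with $r'$ rows and
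\[
L=I-WW^T+\eta\,WW^T,\qquad\eta=\big(1+(e^{2p}-1)\alpha^2\big)^{-1/2}\le m^2e^{-p}.
\]

Write $S=T\cup S'$, where $S'\cap T=\emptyset$ and $|S'|\le kr+\lfloor r/2\rfloor$. Let $Z\subseteq\{1,\dots,n\}$ be the set of coordinates whose $r$ copies all lie in $S'$. Then $|Z|\le k$.

Suppose that $Z$ is a clique support and $|S|=s$. Then $S'$ consists exactly of the copies of $Z$, so there are $\cl(H)$ such sets $S$. The Boolean solution gives a vector $w\in\mathcal W$ with $\|w\|_2\le v\sqrt{nr}\le N$ such that $\xi_H+w$ is supported on $S'$. With high probability $\|G\|_2\le N$, and then
\[
\res(A\xi_H,S)\le\|GLw\|_2=\eta\|Gw\|_2\le\tau:=N^4e^{-p}.
\]

Suppose instead that $Z$ is not a clique support. Every coordinate outside $Z$ has a copy outside $S'$. By Proposition \ref{prop:gadget},
\[
\delta:=\dist(L\xi_H,L\R^{S'})\ge\dist(\xi_H,\R^{S'}+\mathcal W)\ge n^{-n/2}.
\]
Split $L\xi_H$ into its components in $L\R^{S'}$ and orthogonal to it. The image of the second component under $G$ is $\mathcal N(0,\delta^2I)$ and is independent of $GL\R^{S'}$. So the residual is distributed as $\delta\chi_\nu$, with $\nu=r'-|S'|\ge r/2$.

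We have $\PP(\chi_\nu\le y)\le y^\nu$, and there are at most $2^kN^{(k+1)r}\le N^{nr}$ pairs $(H,S')$. Take $y=N^{-4n}$. With probability at least $1-N^{-nr}$, all these residuals are at least $N^{-5n}$. Since $p\ge n^2$ and $\log N=o(n)$,
\[
N^{-5n}/\tau=e^pN^{-5n-4}>e^{p/2}\ge\exp(v^{-25}m/r).
\]
This proves (E1) and (E2). The circuit stores $T$ and reads $\xi_H$ off the adjacency matrix.
\end{proof}

\subsection{Summary on the gap with respect to oversampling ratio}
For fixed $\rho$, deflation writes a graph into small correlations, and the gap is close to one. When $1-\rho$ is polynomially small, deflation produces prescribed linear dependencies to high accuracy, and the gap is very large. The number $K$ in \eqref{eq:K} covers both situations.

\begin{theorem}\label{thm:summary}
For Gaussian $A$, with high probability $\bar A$ satisfies Assumption \ref{as:basic} and encodes graphs with gap $K$, up to size $\bar s$, at a level at most $e^m$.
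\end{theorem}
\begin{proof}
We have $K^2=\exp(2m^{-\varepsilon}m/r)$ and $m^\varepsilon\ge v^{300}$. So $K^2$ is at most the gap in whichever of Theorems \ref{thm:far} and \ref{thm:near} applies. If $1-\rho\le m^{-\varepsilon}$, it is the latter. Thus $A$ encodes graphs with gap $K^2$, up to size $\bar s$, at a level $\tau\in[e^{-m},m]$.

By Proposition \ref{prop:round}, rounding changes each residual by at most $2^{-m^2/2}$. This is less than $(\sqrt K-1)\tau$, because $K\ge1+1/m$. Hence $\bar A$ encodes graphs with gap $K$ at level $\sqrt K\tau\le e^m$.
\end{proof}

\section{Deflation-and-projection reduction}
Let $\mathcal G_m$ be the set of rounded matrices with the properties in Theorem \ref{thm:summary}. Fix $\bar A\in\mathcal G_m$, together with its level $\tau$ and its encoding circuit. All residuals in this section refer to $\bar A$.

\subsection{Statement of the reduction}
Algorithm \ref{alg} tests a graph for a clique with one call to a solver.

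\begin{algorithm}[!ht]
\caption{Clique test from a solver for $\bar A$}\label{alg}
\KwIn{a graph $H$ on $v$ vertices}
\KwOut{accept or reject}
Compute $T_H$ and $\xi_H$\;
Form $b_H$ from $\bar A$, $T_H$ and $\xi_H$ by \eqref{eq:b}\;
Run the $(K,\bar s)$-solver on $b_H$ to obtain a set $S$\;
Accept if $|S|\le\bar s$ and $\res(b_H,S)\le K\tau$, and reject otherwise\;
\end{algorithm}

\subsection{Justification of the reduction}
\begin{proposition}\label{prop:alg}
Algorithm \ref{alg} rejects if $\cl(H)=0$ and accepts if $\cl(H)=1$. Apart from the solver, it is a circuit of size $m^{O(1)}$.
\end{proposition}
\begin{proof}
The vector $b_H$ is an integer combination of the columns of $\bar A$, of norm at most $N^2+2N\Gamma^{m-1}\le2^{m^3}$. So it is a data vector. By Theorem \ref{thm:force}, every set of size at most $\bar s$ that omits an element of $T_H$ has residual at least $2^{m^2/2}>K\tau$. The sets that contain $T_H$ are governed by (E1) and (E2).

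If $\cl(H)=0$, no set passes the final test. If $\cl(H)=1$, one set of size $s$ has residual at most $\tau$, and all others have residual greater than $K\tau$. Then $b_H$ is $K$-separated, and the solver returns a set with residual at most $K\,\opt(b_H)\le K\tau$.

The squared residual is a rational number of polynomial length and is computable in polynomial time. Distinct possible values differ by at least $2^{-m^{O(1)}}$. So $(K\tau)^2$ can be replaced by a stored rational number of polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion is Theorem \ref{thm:summary}. For the second we use the Valiant--Vazirani reduction \cite{vv}. In randomized polynomial time it maps a Boolean formula to a 3-CNF formula $\psi$. If the input is unsatisfiable, so is $\psi$. Otherwise $\psi$ has exactly one satisfying assignment with inverse-polynomial probability.

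Let $\psi$ have $q$ clauses, with every variable occurring in some clause. Create a vertex for each clause and each assignment to its variables that satisfies it. Join two vertices if they belong to different clauses and are consistent. This graph has at most $7q$ vertices and no clique larger than $q$. Its cliques of size $q$ correspond bijectively to the satisfying assignments of $\psi$.

Choose $m$, polynomial in the input length, so that $v\ge12q$ for every possible $\psi$. Add $v/2-q$ vertices joined to each other and to all previous vertices. Then add isolated vertices until there are $v$ in all. In the resulting graph $H$, the number $\cl(H)$ equals the number of satisfying assignments of $\psi$.

If solvers of polynomial size exist, Proposition \ref{prop:alg} now gives randomized circuits of polynomial size for satisfiability, with one-sided error. Repeat the test until the error probability is below the reciprocal of the number of inputs, and fix random bits that work for all inputs. This gives $\NP\subseteq\Ppoly$.
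\end{proof}

\begin{remark}
A deflation algorithm such as DP-HTP needs a rule that selects one new correct index in each step. Used $s$ times, a rule that is correct on all $K$-separated data is a $(K,s)$-solver. So for typical Gaussian matrices no such rule runs in polynomial time, unless $\NP\subseteq\Ppoly$. A guarantee for the selection step needs a further condition on the data, of which the dominance condition in \cite{zhang} is an example.
\end{remark}

\begin{remark}
For fixed $\rho$, the factor in Theorem \ref{thm:main} is only $1+O(m^{-\varepsilon})$. It cannot be raised to a large constant on the whole phase transition map: when $N=O(m)$ and $\rho$ is small enough, the stability of HTP \cite{foucart} gives a constant-factor approximation for every $b$. We do not know whether \eqref{eq:K} is close to optimal as $\rho\to1$. Our hard data have a nonzero residual and depend on $A$, so the theorem does not settle the noiseless problem or the case of a random signal.
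\end{remark}

\end{document}
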